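# THE MINIMAX RISK UP TO AN EXPONENTIALLY SMALL ERROR

Claude

*Autonomous unpublished manuscript*

For an analytic model whose Cramér-Rao bound has a nondegenerate maximum, the minimax risk under quadratic loss is determined up to an error $e^{-c\sqrt n}$, and so is the minimax estimator near the maximum point. This order of error cannot be improved. For a real parameter, we also find by how much the best bound from the information inequality falls short, and show that it is correct to all orders only for the binomial family.

## 1. Introduction

Hodges and Lehmann [9] solved the minimax problem for $n$ Bernoulli trials by finding a Bayes estimator with constant risk. Outside a few such models, only bounds and approximations are available. Building on Borovkov and Sakhanienko [3] and Brown and Gajek [4], Sato and Akahira [15] considered the reciprocal $V$ of the Fisher information. They showed that if $V(\theta)\ge v^*-k(\theta-\theta_0)^2$ near its maximum point, then the minimax risk satisfies $nr_n^*/v^*>1-2\pi\sqrt{k/n}$ for large $n$. They tested this bound against the Bernoulli solution.

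Bickel [2] and Levit [11], [12] connected the second order term of a minimax risk with a principal eigenvalue. Tsang [18] formulated the choice of the prior in an information inequality as a ground state problem. Sudijono, Dobriban and Tchetgen Tchetgen [17] recently obtained the second order term in a model where the variance has a corner at its maximum. For general models, the results known to us stop at the first correction term.

Here we show that the Hodges-Lehmann solution has a counterpart, exact up to $e^{-c\sqrt n}$, in analytic models of any dimension in which $V$ has a unique, nondegenerate, interior maximum. In Section 2 we construct a Bayes estimator whose risk is constant to this accuracy on a fixed neighborhood. In Section 3 we deduce that, for small $\gamma>0$,

$$nr_n^*=\sum_{0\le k\le\gamma\sqrt n}\lambda_kn^{-k/2}+O(e^{-c\sqrt n}),$$

where each $\lambda_k$ is computed from finitely many moments at the maximum point. We then identify the minimax estimator itself, prove that the order of the error is exact, and show that the infinite series may diverge. In Section 4 we use the result to measure the accuracy of the information inequality. Degenerate maxima, boundary maxima and nuisance parameters are not treated.

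The construction is modeled on the WKB method at a potential well (Helffer and Sjöstrand [8]) and on the analytic Laplace method with optimal truncation (Sjöstrand [16]). Our equation is nonlinear and of infinite order, so the estimates needed are proved below.

## 2. An equalizer Bayes estimator: local construction

Let $X_1,\dots,X_n$ be i.i.d. with density $p_\theta$ with respect to a $\sigma$-finite measure, where $\theta$ ranges over a bounded set $\Theta\subset\mathbf R^m$. Put

$$R(\theta,T):=E_\theta|T-\theta|^2,\qquad r_n^*:=\inf_T\sup_\theta R(\theta,T).$$

Projection on the closed convex hull of $\Theta$ never increases the loss, so we let estimators take their values in this hull. For a prior density $g$, write $B(g,T):=\int R(\theta,T)g(\theta)d\theta$ and $B(g):=\inf_TB(g,T)$. Let $I(\theta)$ be the information matrix of one observation, $V(\theta):=\operatorname{tr}I(\theta)^{-1}$ and $\varepsilon:=n^{-1/2}$. We place the maximum point at the origin and assume (2a) and (2b) throughout.

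(2a) There are a complex neighborhood $D$ of $0$, whose real points lie in $\Theta$, and a function $\ell(x,\theta)$, measurable in $x$ and holomorphic in $\theta\in D$, with the following properties. For real $\theta\in D$, $\ell$ is real and $p_\theta=p_0e^{\ell(\cdot,\theta)}$. Also $\ell(x,0)=0$, and $G(x):=\sup_D|\ell(x,\cdot)|$ satisfies $E_0e^{aG}<\infty$ for some $a>0$.

(2b) $I_0:=I(0)$ is positive definite, and $V(\theta)=v^*-\theta^\top W\theta+O(|\theta|^3)$ with $W$ positive definite.

By the Schwarz lemma we may shrink $D$ so that $E_0e^{4G}<\infty$. The letters $C,c$ denote positive constants which may change from line to line. They do not depend on $n$, $\theta$ or the indices of an expansion. Bounds containing $e^{-c\sqrt n}$ are meant for large $n$.

For a power series $f(s)=\sum f_\alpha s^\alpha$ and $0<\rho<1$, put $\|f\|_\rho:=\sum|f_\alpha|\rho^{|\alpha|}$. Let $H$ be the complex Banach space of series with $f(0)=0$ and $\|f\|_\rho<\infty$. Define

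$$q(s):=\tfrac12s^\top I_0s,\qquad \mathcal U:=\{f\in H:\|f-q\|_\rho<a_0\rho^2\},\qquad\rho_1:=\rho/12 .$$

**LEMMA 2.1.** *Let $a_0$ be small enough, depending only on $I_0$. For each $\rho$ there are holomorphic maps $M_j:\mathcal U\to\mathbf C^m$ with $|M_j|\le C^{j+1}j!$ such that*

$$\left|\frac{\int_Ase^{-nf(s)}ds}{\int_Ae^{-nf(s)}ds}-\sum_{j<J}\varepsilon^jM_j(f)\right|\le C^{J+1}J!\,\varepsilon^J\tag{2.1}$$

*for all $n,J$, all real $f\in\mathcal U$ and all real balls $A$ with $\{|s|\le\rho_1/2\}\subset A\subset\{|s|\le2\rho_1\}$. Here $M_0(f)$ is the critical point of $f$ near $0$, and $M_1=0$. If $0<t\le1$ and $f^t(s):=t^{-2}f(ts)$ also belongs to $\mathcal U$, then $M_j(f^t)=t^{j-1}M_j(f)$.*

PROOF. On the complex ball $|s|\le\rho/2$, Cauchy's estimates bound the gradient and the Hessian of $f-q$ by $C_ma_0\rho$ and $C_ma_0$. For small $a_0$ the map $s\mapsto-I_0^{-1}\nabla(f-q)(s)$ is therefore a contraction of $\{|s|\le\rho_1/4\}$. Its fixed point $s_f$ is holomorphic in $f$. For real $u$, put

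$$e(\eta,u):=\exp\Big\{-\frac{f(s_f+\eta u)-f(s_f)}{\eta^2}\Big\}=\exp\Big\{-\int_0^1(1-z)\,u^\top\nabla^2f(s_f+z\eta u)u\,dz\Big\}.$$

For $|\eta||u|\le5\rho_1$ this is holomorphic in $\eta$ and bounded by $e^{-c|u|^2}$. Hence its Taylor coefficients satisfy $|e_j(u)|\le(|u|/5\rho_1)^je^{-c|u|^2}$.

Let $f$ be real. If $s_f+\varepsilon u\in A$, then $\varepsilon|u|\le5\rho_1/2$, and otherwise $\varepsilon|u|\ge\rho_1/4$. In both cases

$$\Big|1_A(s_f+\varepsilon u)e(\varepsilon,u)-\sum_{j<J}\varepsilon^je_j(u)\Big|\le2(4\varepsilon|u|/\rho_1)^Je^{-c|u|^2}.$$

The ratio in (2.1) equals $s_f+\varepsilon P/P^0$, where $P$ and $P^0$ are the integrals of $u1_Ae$ and $1_Ae$. Thus $P$ and $P^0$ have expansions whose $j$th coefficients are holomorphic on $\mathcal U$ and bounded by $C^{j+1}j!$. Their remainders $P_J,P^0_J$ after $J$ terms are bounded by $C^{J+1}J!\varepsilon^J$. Moreover $P^0\ge c$, and

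$$\Big|\int e_0\,du\Big|=(2\pi)^{m/2}|\det\nabla^2f(s_f)|^{-1/2}\ge c\quad\text{on }\mathcal U.$$

Since $i!j!\le(i+j)!$, the formal quotient $\sum w_j\varepsilon^j$ of the two expansions satisfies $|w_j|\le C^{j+1}j!$. The identity

$$P-P^0\sum_{j<J}w_j\varepsilon^j=P_J-\sum_{j<J}w_j\varepsilon^jP^0_{J-j}$$

gives (2.1) with $M_0=s_f$ and $M_{j+1}=w_j$. We have $w_0=0$ because $e_0$ is even. Finally, replacing $f$ by $f^t$ replaces $s_f$ by $s_f/t$ and $e(\eta,u)$ by $e(t\eta,u)$. □

For a real series $S$, let $T_S$ be the Bayes estimator for the prior density proportional to $e^{-\sqrt nS(\theta)}$ on $\Omega:=\{|\theta|\le\rho_1\}$.

**LEMMA 2.2.** *There are differential polynomials*

$$F_l[S](\theta)=\sum_{h=0}^{l+2}\ \sum_{\substack{|\alpha_1|,\dots,|\alpha_h|\ge1\\ \sum(|\alpha_\nu|-1)\le l}}a_{l,\alpha_1\dots\alpha_h}(\theta)\prod_{\nu=1}^h\frac{\partial^{\alpha_\nu}S(\theta)}{\alpha_\nu!},\qquad|a_{l,\alpha_1\dots\alpha_h}|\le C^{l+1}l!,\tag{2.2}$$

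*whose real analytic coefficients are holomorphic and obey the stated bound on one complex neighborhood of $0$, with the following property. For each small $\rho$ there is $\delta_0>0$ such that*

$$\Big|nR(\theta,T_S)-\sum_{l<J}\varepsilon^lF_l[S](\theta)\Big|\le C^{J+1}J!\,\varepsilon^J\tag{2.3}$$

*for all $n,J$, $|\theta|\le\delta_0$ and $\|S\|_{2\rho}\le1$. Further,*

$$F_0[S]=V+\nabla S^\top I^{-2}\nabla S,\tag{2.4}$$

*and $F_1[S]=-2\operatorname{tr}(I^{-1}\nabla^2S\,I^{-1})$ at any point where $\nabla S=0$.*

PROOF. (i) *The posterior.* Let $D$ contain the closed polydisc of radius $3\rho$. For complex $\theta$, let $E_\theta$ denote integration against $p_0e^{\ell(\cdot,\theta)}$. Put

$$y(x):=\ell(x,\theta)-\ell(x,\theta+\cdot)\in H,\qquad K_\theta:=E_\theta y.$$

Then $K_\theta$ is holomorphic in $\theta$, and $K_\theta(s)=\frac12s^\top I(\theta)s+O(|s|^3)$. Since $\|K_0-q\|_\rho=O(\rho^3)$, for small $\rho$ we can choose $\delta_0\le\rho_1/2$ so that $\|K_\theta-q\|_\rho\le a_0\rho^2/2$ for complex $|\theta|\le\delta_0$. For real $\theta$, put

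$$\xi:=\varepsilon\sum_{i=1}^n\{y(X_i)-K_\theta\},\qquad\zeta:=\xi+S(\theta+\cdot)-S(\theta).$$

Then $T_S-\theta$ is the ratio in (2.1) with $f=K_\theta+\varepsilon\zeta$ and $A=\Omega-\theta$.

By Cauchy's estimates, $(2\rho)^{|\alpha|}\xi_\alpha$ is a normalized sum of centered i.i.d. variables bounded by $G(X_i)+C$. So it has an exponential moment bounded uniformly in $\alpha,n,\theta$. Jensen's inequality with weights proportional to $2^{-|\alpha|}$ yields

$$E_\theta\exp(a_1\|\xi\|_\rho)\le C\quad\text{for some }a_1>0.\tag{2.5}$$

(ii) *A stochastic expansion.* Write $M_j(K_\theta+w)=\sum_kM_{jk}[w,\dots,w]$ with symmetric $k$-linear forms $M_{jk}$. They are holomorphic in $\theta$. Cauchy's estimates and polarization give $\|M_{jk}\|\le C^{j+k+1}j!$. Note that $M_{00}=0$, and put

$$Y:=\sqrt n(T_S-\theta),\qquad Y_i:=\sum_{j+k=i+1}M_{jk}[\zeta,\dots,\zeta],\qquad R_J:=Y-\sum_{i<J}\varepsilon^iY_i.$$

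We claim that, for all $J\ge0$,

$$|R_J|+\varepsilon^J|Y_J|\le C^{J+1}\varepsilon^J(J+1+\|\xi\|_\rho)^{J+1}.\tag{2.6}$$

The bound for $Y_J$ is immediate. If $\varepsilon\|\zeta\|_\rho\le a_0\rho^2/4$, use (2.1) with $J+1$ terms and expand $M_j$ through degree $J-j$. The Taylor remainder of $\varepsilon^jM_j$ is at most

$$\varepsilon^jC^{j+1}j!\,(C\varepsilon\|\zeta\|_\rho)^{J+1-j},$$

which gives (2.6). In the opposite case $C\varepsilon\|\zeta\|_\rho\ge1$. Then the same expression dominates each retained term of $\varepsilon^jM_j$, and for $j=0$ it also dominates $|T_S-\theta|$. So (2.6) holds again.

Solving $\nabla(K_\theta+\varepsilon\zeta)=0$ to second order gives

$$Y_0=-I^{-1}\nabla\zeta(0),\qquad Y_1=-I^{-1}\big\{\nabla^2\zeta(0)Y_0+\tfrac12\nabla^3K_\theta(0)[Y_0,Y_0]\big\}+M_2(K_\theta).\tag{2.7}$$

(iii) *The number of derivatives.* Apply the scaling relation of Lemma 2.1 to $K_\theta+\sum z_\nu s^{\alpha_\nu}$ and differentiate at $z=0$. This shows that $M_{jk}[s^{\alpha_1},\dots,s^{\alpha_k}]$ equals $t^{1-j+\sum(|\alpha_\nu|-2)}$ times the same quantity computed at $K_\theta^t$. The latter stays bounded as $t\downarrow0$, because $\|K_\theta^t-q\|_\rho\le\|K_\theta-q\|_\rho$. Hence

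$$M_{jk}[s^{\alpha_1},\dots,s^{\alpha_k}]=0\quad\text{if}\quad\textstyle\sum(|\alpha_\nu|-1)>j+k-1.\tag{2.8}$$

(iv) *Expectations.* We have

$$|Y|^2-\sum_{i+i'<J}\varepsilon^{i+i'}Y_i^\top Y_{i'}=Y^\top R_J+\sum_{i<J}\varepsilon^iY_i^\top R_{J-i}.$$

By (2.5) and (2.6), the right side has mean absolute value at most $C^{J+1}J!\varepsilon^J$.

For a $k$-linear form $\Phi$, grouping equal sample indices gives

$$E_\theta\Phi[\xi,\dots,\xi]=\sum_\pi\Phi_\pi\,\varepsilon^{k-2|\pi|}\prod_{i<|\pi|}(1-i\varepsilon^2).\tag{2.9}$$

Here $\pi$ runs over the partitions of $\{1,\dots,k\}$ without singletons, and $|\pi|$ is the number of blocks. The factor $\Phi_\pi$ is the mean of $\Phi$ when an independent copy of $y-K_\theta$ is assigned to each block. It extends holomorphically to complex $\theta$, and $|\Phi_\pi|\le C^k\|\Phi\|\prod_{b\in\pi}|b|!$.

The sum of $\prod|b|!$ over all partitions with $r$ blocks is $\binom{k-1}{r-1}k!/r!$. The absolute coefficients of $\prod_{i<r}(1-i\varepsilon^2)$ sum to $r!$. So (2.9) is a polynomial in $\varepsilon$ whose absolute coefficients sum to at most $C^kk!\|\Phi\|$.

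Now expand $Y_i^\top Y_{i'}$ multilinearly in $\xi$ and the Taylor coefficients of $S$ at $\theta$. By (2.8), only the products allowed in (2.2) with $l=i+i'$ occur. There are at most $C^{l+1}$ of them, and each is bounded by $\rho^{-2l-2}$. In $E_\theta Y_i^\top Y_{i'}$, each product is multiplied by a polynomial in $\varepsilon$ whose absolute coefficients sum to at most $C^{l+1}l!$. Indeed, the contribution of $M_{jk}$ and $M_{j'k'}$ carries the factorials $j!\,j'!\,(k+k')!\le(l+2)!$.

Collecting powers of $\varepsilon$ defines the $F_l$, which do not depend on $\rho$, and proves (2.2). The terms with $i+i'<J$ and total power at least $J$ contribute at most $C^{J+1}J!\varepsilon^J$. This proves (2.3).

Formula (2.4) follows from (2.7). Where $\nabla S=0$, $Y_1$ is the sum of $-I^{-1}\nabla^2S\,Y_0$, a constant and a quadratic form in $\xi$. The last two contribute $O(\varepsilon)$ to $2E_\theta Y_0^\top Y_1$, which gives $F_1$. □

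Next we choose $S$ so as to make the expansion (2.3) independent of $\theta$. Put

$$Q:=I_0(I_0^{-1}WI_0^{-1})^{1/2}I_0,\qquad\text{so that}\quad QI_0^{-2}Q=W.$$

**LEMMA 2.3.** *Let $F_l$ be any sequence satisfying (2.2) and (2.4). There is a unique pair of formal series $S=\sum\eta^kS_k(\theta)$ and $\Lambda=\sum\lambda_k\eta^k$, with $S_k(0)=0$ and $S_0=\frac12\theta^\top Q\theta+O(|\theta|^3)$, such that*

$$\sum_l\eta^lF_l[S]=\Lambda.\tag{2.10}$$

*For small $\rho$ they satisfy $\|S_k\|_{2\rho}\le\frac12C^kk!$ and $|\lambda_k|\le C^{k+1}k!$. For sufficiently small $\gamma>0$, put*

$$N:=\lfloor\gamma\sqrt n\rfloor,\qquad S^{(n)}:=\sum_{k\le N}\varepsilon^kS_k,\qquad\Lambda_n:=\sum_{k\le N}\lambda_k\varepsilon^k.\tag{2.11}$$

*Then $\|S^{(n)}\|_{2\rho}\le1$, and $|\sum_{l\le N}\varepsilon^lF_l[S^{(n)}]-\Lambda_n|\le e^{-c\sqrt n}$ on a fixed neighborhood of $0$.*

PROOF. Write $S=\frac12\theta^\top Q\theta+u$. The left side of (2.10) is $v^*+\mathcal Lu+\mathcal N(u)$, where $\mathcal Lu:=2(I_0^{-2}Q\theta)^\top\nabla u$ and

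$$\mathcal N(u):=\{V-v^*+\theta^\top QI^{-2}Q\theta\}+2\theta^\top Q(I^{-2}-I_0^{-2})\nabla u+\nabla u^\top I^{-2}\nabla u+\sum_{l\ge1}\eta^lF_l[S].$$

The term in braces is $O(|\theta|^3)$. The matrix $I_0^{-2}Q$ is similar to a positive definite one. A linear change of variables preserves (2.2), with another $C$, so we may assume that $\mathcal L=\sum d_i\theta_i\partial_i$ with $d_i>0$. If $\Pi$ deletes the terms free of $\theta$, the equation becomes

$$u=-\mathcal L^{-1}\Pi\mathcal N(u).\tag{2.12}$$

The coefficient of $\theta^\alpha\eta^k$ on the right involves finitely many coefficients of $u$. Each of these has either a lower power of $\eta$, or the same power and a lower degree in $\theta$. So (2.12) is a recursion with a unique solution, which is real.

To bound it, let $0<\sigma<1$ and $\tau:=\sigma^4$. For $f=\sum f_{\alpha k}\theta^\alpha\eta^k$ define, with $0^0=1$,

$$\|f\|_*:=\sum|f_{\alpha k}|\frac{\sigma^{|\alpha|}\tau^k}{(|\alpha|+k)^k},\qquad[f]:=\sum_i\|\partial_if\|_*.$$

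We use three inequalities:

$$\|f_1f_2\|_*\le\|f_1\|_*\|f_2\|_*,\qquad[\mathcal L^{-1}\Pi f]\le\frac{e}{\sigma\min d_i}\|f\|_*,$$

$$\Big\|\eta^l\prod_\nu\frac{\partial^{\beta_\nu}f_\nu}{\beta_\nu!}\Big\|_*\le\frac{(\tau/\sigma)^l}{l!}\prod_\nu\|f_\nu\|_*\qquad\text{if }l\ge1,\ \ b:=\sum|\beta_\nu|\le l.\tag{2.13}$$

It suffices to check them on monomials. The first is clear. The second follows from $\{(|\alpha|+k)/(|\alpha|+k-1)\}^k\le e$ for $|\alpha|,k\ge1$.

For (2.13), let $f_\nu=\theta^{\alpha_\nu}\eta^{k_\nu}$ with $\alpha_\nu\ge\beta_\nu$. The product has total degree $d=\sum(|\alpha_\nu|+k_\nu)+l-b$. Thus $d\ge l$ and $d\ge\sum(|\alpha_\nu|+k_\nu)$. Its numerical coefficient is $\prod\binom{\alpha_\nu}{\beta_\nu}\le d^b/b!$. Its norm is therefore at most

$$\tau^l\sigma^{-b}\,\frac{d^{\,b-l}}{b!}\prod\|f_\nu\|_*,$$

and $d^{\,b-l}/b!\le l^{\,b-l}/b!\le1/l!$. This proves (2.13).

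Apply (2.13) with the $f_\nu$ equal to first derivatives of $S$. Its factor $1/l!$ cancels the $l!$ in (2.2). Hence on $\{[S]\le1\}$ both the size and the Lipschitz constant of $\eta^lF_l[S]$ are at most $C(C\sigma^3)^l$, with $C$ independent of small $\sigma$.

Consider the complete metric space of series $u$ with $u=\Pi u$, $u(\theta,0)=O(|\theta|^3)$ and $[u]\le\sigma^{3/2}$. On it,

$$\|\mathcal N(u)\|_*\le C\sigma^3,\qquad\|\mathcal N(u)-\mathcal N(\tilde u)\|_*\le C\sigma^{3/2}[u-\tilde u].$$

For small $\sigma$, the right side of (2.12) is thus a contraction of this space. We obtain $\|S\|_*\le\sigma[S]\le\frac12$ and $\|\Lambda\|_*<\infty$. The bounds for $S_k$ and $\lambda_k$ follow from $(|\alpha|+k)^k\le k!\,e^{|\alpha|+k}$.

Finally, fix $\theta$ near $0$ and consider the polynomial

$$\Psi(\eta):=\sum_{l\le N}\eta^lF_l\Big[\sum_{k\le N}\eta^kS_k\Big](\theta)-\sum_{k\le N}\lambda_k\eta^k.$$

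Let $|\eta|\le1/(C_1N)$ with $C_1$ large. Then the inner sum has $\|\cdot\|_{2\rho}$-norm at most $1$, and $|\Psi|\le C$ by (2.2). By (2.10), $\Psi$ vanishes to order $N+1$ at $0$. The Schwarz lemma gives $|\Psi(\varepsilon)|\le C(C_1\gamma)^{N+1}\le e^{-c\sqrt n}$ for $\gamma<1/C_1$. □

From now on $S_k$ and $\lambda_k$ refer to the $F_l$ of Lemma 2.2. We fix $\rho$ so small that both lemmas apply and $S_0\ge c|\theta|^2$ on $\Omega$. Let $g_n$ be the density proportional to $\exp(-\sqrt nS^{(n)})$ on $\Omega$, and let $T_n$ be its Bayes estimator. For each fixed $J$ we have $S^{(n)}=\sum_{k<J}\varepsilon^kS_k+O(\varepsilon^J)$ in norm. In particular,

$$c\,n^{m/4}e^{-\sqrt nS_0}\le g_n\le C\,n^{m/4}e^{-\sqrt nS_0}\quad\text{on }\Omega.\tag{2.14}$$

**THEOREM 2.1.** *Under (2a) and (2b), for each sufficiently small $\gamma>0$ there are $c,\delta_0>0$ such that*

$$|nR(\theta,T_n)-\Lambda_n|\le e^{-c\sqrt n}\qquad\text{for }|\theta|\le\delta_0.$$

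*Each $\lambda_k$ is determined by finitely many joint moments, under $p_0$, of the derivatives of $\ell$ at $0$. In particular,*

$$\lambda_0=v^*,\qquad\lambda_1=-2\operatorname{tr}\big\{(I_0^{-1}WI_0^{-1})^{1/2}\big\}.$$

PROOF. Combine Lemma 2.3 with (2.3) for $J=N+1$. The right side of (2.3) is then at most $C(2C\gamma)^{N+1}$. Each Taylor coefficient of a coefficient in (2.2) is determined by finitely many such moments, and (2.12) uses finitely many of them for each $\lambda_k$. Since $\nabla S_0(0)=0$, evaluating (2.10) at $\theta=0$ gives $\lambda_0=V(0)$ and $\lambda_1=F_1[S_0](0)$. □

## 3. The minimax risk and the minimax estimator

Away from the origin only first order information is needed. We add the conditions (3a) and (3b).

(3a) $V$ is defined on $\Theta$, and $\sup_{|\theta|\ge\delta}V(\theta)<v^*$ for every $\delta>0$.

(3b) There are estimators $U_n$ and $a>0$ such that, uniformly on $\Theta$,

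$$nR(\theta,U_n)\le V(\theta)+o(1),\qquad E_\theta\exp(a\sqrt n|U_n-\theta|)=O(1).$$

**THEOREM 3.1.** *Under (2a), (2b), (3a) and (3b), for each sufficiently small $\gamma>0$ there is $c>0$ such that*

$$\Big|nr_n^*-\sum_{0\le k\le\gamma\sqrt n}\lambda_kn^{-k/2}\Big|\le e^{-c\sqrt n},\qquad0\le r_n^*-B(g_n)\le e^{-c\sqrt n}.\tag{3.1}$$

*In particular, $nr_n^*$ has the complete asymptotic expansion $\sum\lambda_kn^{-k/2}$.*

PROOF. By (2.14), $g_n$ gives mass at most $e^{-c\sqrt n}$ to $\{|\theta|>\delta_0\}$. Theorem 2.1 therefore yields

$$nr_n^*\ge nB(g_n)=nB(g_n,T_n)\ge\Lambda_n-e^{-c\sqrt n}.$$

For the upper bound, fix $0<\delta\le\delta_0/2$ and a small $\kappa>0$. Put

$$\chi(\theta):=\min\{1,e^{\kappa\sqrt n(|\theta|-\delta)}\},\qquad\hat T_n:=\{1-\chi(U_n)\}T_n+\chi(U_n)U_n.\tag{3.2}$$

By convexity,

$$|\hat T_n-\theta|^2\le|T_n-\theta|^2+\chi(U_n)\{|U_n-\theta|^2-|T_n-\theta|^2\}.$$

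With $z:=\sqrt n|U_n-\theta|$ we have $|\chi(U_n)/\chi(\theta)-1|\le\kappa ze^{\kappa z}$. Using (3b), (2.5) and (2.6), we obtain for $|\theta|\le2\delta$

$$nR(\theta,\hat T_n)\le nR(\theta,T_n)+\chi(\theta)\{V(\theta)-v^*+C\kappa+o(1)\},\tag{3.3}$$

where $C$ does not depend on small $\kappa$.

By (3a), we can choose $\kappa$ so that the braces are negative for $\delta/2\le|\theta|\le2\delta$ and large $n$. For $|\theta|\le\delta/2$ we have $\chi(\theta)\le e^{-\kappa\delta\sqrt n/2}$. For $|\theta|\ge2\delta$ we have $\hat T_n=U_n$ outside an event of probability $Ce^{-a\delta\sqrt n}$, so that $nR(\theta,\hat T_n)\le V(\theta)+o(1)<\Lambda_n$ uniformly. Hence $n\sup_\theta R(\theta,\hat T_n)\le\Lambda_n+e^{-c\sqrt n}$. □

REMARKS. (i) Consider an analytic curved exponential family defined near a compact $\Theta$ with $0$ in its interior. Suppose that its natural parameters are interior and its mean map is an embedding. Then (2a) and (3b) hold. For $U_n$, take a smooth compactly supported function of the mean sufficient statistic which, near the model, is the root of the likelihood equation, and project it on the convex hull.

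(ii) The number $-\lambda_1$ is the ground state energy of a harmonic oscillator, as the approach of [12] and [18] suggests. The contribution of the theorem lies in the remaining terms and in the error bound.

Minimax estimators exist in our setting, by weak* compactness and lower semicontinuity of the risk. The exponential accuracy in (3.1) identifies them even where $g_n$ is exponentially small.

**THEOREM 3.2.** *Under the conditions of Theorem 3.1, there is $\delta_1>0$ such that every sequence of minimax estimators $T_n^*$ satisfies*

$$E_\theta|T_n^*-T_n|^2\le e^{-c\sqrt n},\qquad0\le r_n^*-R(\theta,T_n^*)\le e^{-c\sqrt n}\qquad\text{for }|\theta|\le\delta_1.$$

*For these $\theta$, $\sqrt n(T_n^*-\theta)$ converges in law to $N(b(\theta),I(\theta)^{-1})$, where*

$$b:=-I^{-1}\nabla S_0,\qquad|b|^2=v^*-V.$$

PROOF. Since $T_n$ is the posterior mean, (3.1) gives, for some $c_1>0$,

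$$\int E_\theta|T_n^*-T_n|^2g_n(\theta)d\theta=B(g_n,T_n^*)-B(g_n)\le e^{-c_1\sqrt n}.$$

Choose $\delta_1\le\delta_0/2$ so that $S_0\le c_1/2$ on $\{|\theta|\le2\delta_1\}$. By (2.14), for each $|\theta|\le\delta_1$ there is $\theta'$ with $|\theta'-\theta|\le\varepsilon$ and $E_{\theta'}|T_n^*-T_n|^2\le e^{-c\sqrt n}$.

By (2a), the likelihood ratio of $\theta$ to $\theta'$ for the whole sample has second moment at most $(1+C\varepsilon^2)^n\le e^C$ under $\theta'$. The Cauchy-Schwarz inequality gives $E_\theta|T_n^*-T_n|\le e^{-c\sqrt n}$. Both estimators are bounded, so the two inequalities follow. The limit law follows from (2.6) and (2.7), and the formula for $|b|^2$ from (2.10) at $\eta=0$. □

Thus the constant risk of the Hodges-Lehmann estimator, and its inefficiency away from the hardest point, persist locally in all these models.

We next determine how much is gained by knowing that $\theta$ is near the origin. Let $r_n^*(s)$ be the minimax risk on $\Theta(s):=\{\theta\in\Omega:S_0(\theta)\le s\}$.

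**THEOREM 3.3.** *Under the conditions of Theorem 3.1, for every sufficiently small $s>0$,*

$$\lim_{n\to\infty}n^{-1/2}\log\{r_n^*-r_n^*(s)\}=-s.$$

PROOF. Let $c_1$ be an exponent valid in Theorems 2.1 and 3.1, and let $2s<c_1$. Integrating the risk of a minimax estimator for $\Theta(s)$ against $g_n$, we get from (2.14)

$$B(g_n)\le r_n^*(s)+Cn^{m/4}e^{-s\sqrt n}.$$

Together with (3.1), this bounds the upper limit by $-s$.

For the lower limit we improve $T_n$ on $\Theta(s)$. Fix $1<t\le2$ and put, before projection,

$$\tilde T_n:=T_n+\varepsilon^3\,b(T_n)\,e^{t\sqrt n\{S_0(T_n)-s\}}1\{|T_n|\le\delta_2\}.$$

Let $Y:=\sqrt n(T_n-\theta)$ and $Z:=-I^{-1}\nabla\xi(0)$. By (2.6) and (2.7),

$$|Y|+|Z|\le C(1+\|\xi\|_\rho),\qquad|Y-Z-b(\theta)|\le C\varepsilon(1+\|\xi\|_\rho)^2.$$

Put

$$\omega:=\varepsilon^2e^{t\sqrt n\{S_0(\theta)-s\}},\qquad\mathcal E:=e^{t\sqrt n\{S_0(T_n)-S_0(\theta)\}}1\{|T_n|\le\delta_2\},\qquad p:=\nabla S_0(\theta).$$

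Since $\nabla S_0(0)=0$, we can choose $\delta_2\le\delta_0$, independently of $t$, so that $\mathcal E$, $e^{tp^\top Y}$ and $e^{tp^\top(Z+b)}$ are at most $C\exp(a_1\|\xi\|_\rho/4)$ for $|\theta|\le\delta_2$. Take $s$ so small that $\Theta(s)\subset\{|\theta|\le\delta_2/2\}$. On $\Theta(s)$ we then have

$$nR(\theta,\tilde T_n)-nR(\theta,T_n)\le2\omega\,E_\theta[Y^\top b(T_n)\mathcal E]+C\omega^2.$$

The event $|T_n|>\delta_2$ has exponentially small probability, and $b,p=O(|\theta|)$. Taylor's formula and (2.5) therefore give

$$E_\theta[Y^\top b(T_n)\mathcal E]=b^\top E_\theta[(Z+b)e^{tp^\top(Z+b)}]+\varepsilon E_\theta[Z^\top\nabla b(0)Z]+O(\varepsilon|\theta|+\varepsilon^2).$$

The moment generating function of $Z$ and its gradient differ from those of $N(0,I^{-1})$ by $O(\varepsilon)$ on bounded sets. Also $I^{-1}p=-b$ and $\nabla b(0)=-I_0^{-1}Q$. So the last expression equals

$$-(t-1)|b|^2\exp\{tp^\top b+\tfrac12t^2p^\top I^{-1}p\}+\tfrac12\lambda_1\varepsilon+O(\varepsilon|\theta|+\varepsilon^2).$$

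Here $|b|^2\ge c|\theta|^2$, $\lambda_1<0$ and $\varepsilon|\theta|\le\sqrt\varepsilon(\varepsilon+|\theta|^2)$. Hence the expression is at most $-c\varepsilon$ for large $n$.

Since $\varepsilon^2e^{-ts\sqrt n}\le\omega\le\varepsilon^2$, we conclude that

$$nr_n^*(s)\le nr_n^*+2e^{-c_1\sqrt n}-c\varepsilon^3e^{-ts\sqrt n}.$$

The lower limit is thus at least $-ts$, and we let $t\downarrow1$. □

REMARK. The models on $\Theta$ and $\Theta(s)$ coincide near $0$, and both satisfy our conditions. So no formula depending only on the germ of the model at $0$ can have an error of smaller exponential order than that in (3.1).

EXAMPLE 3.1. We show that the factorial growth allowed in Lemma 2.3 does occur. Let $X$ be $N(\mu(\theta),1)$ and $\Theta=[-1,1]$, where

$$\mu(0)=0,\qquad\mu'(\theta)=1+\tfrac12(\theta^2+\omega\theta^4),\qquad\omega>0.$$

All the conditions hold. We claim that $\limsup(|\lambda_k|/k!)^{1/k}>0$ for almost every $\omega$.

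Since $Q=1$ for all $\omega$, (2.12) shows that $\lambda_k$ is a polynomial in $\omega$. We find its leading coefficient. At the point $\theta+\varepsilon u$, the posterior density is proportional to

$$\exp\Big[-\frac12\Big\{\frac{\mu(\theta+\varepsilon u)-\mu(\theta)}\varepsilon-Z\Big\}^2-\frac{S(\theta+\varepsilon u)-S(\theta)}\varepsilon\Big],$$

with $Z$ standard normal. Hence $F_l$ is a polynomial in $1/\mu'$, $\mu'$, $S'$ and the derivatives of $\mu'$ and $S'$, with exactly $l$ differentiations of $\mu'$ and $S'$ in each term.

Put $t=\omega^{-1/2}$, $\theta=ty$, $\eta=t^2h$ and $S'=tw(y,h)$. The terms of (2.10) with $l\ge2$ are then divisible by $t^{l+1}$. By the formulas for $F_0$ and $F_1$, the equation becomes

$$w^2-2h\,\partial_yw-y^2-y^4+O(t)=\sum_{k\ge1}\lambda_k\omega^{1-k}h^k.$$

Every Taylor coefficient of the operator on the left is a polynomial in $t$, and the operator $\mathcal L$ of its recursion does not depend on $t$. So $\lambda_k\omega^{1-k}$ converges, as $\omega\to\infty$, to the corresponding coefficient of the equation with $t=0$.

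The substitution $\psi=\exp(-\int w\,dy/2h)$ turns that equation into the formal ground state equation of $-4h^2\partial_y^2+y^2+y^4$. Let $\sum A_j\beta^j$ be the perturbation series for the ground state energy of $-\partial_x^2+x^2+\beta x^4$. Setting $y=\sqrt{2h}\,x$, we find

$$\lambda_k=-2^kA_{k-1}\omega^{k-1}+\text{terms of lower degree}.$$

It is known that $(|A_j|/j!)^{1/j}\to3/2$ (Bender and Wu [1], Harrell and Simon [7]). By Cartan's lemma, a monic polynomial of degree $d$ has modulus at most $\delta^d$ only on a real set of measure at most $4e\delta$. Hence the set of $\omega$ for which $|\lambda_k|\le\delta^kk!$ for all large $k$ has measure at most $C\delta$. Letting $\delta\downarrow0$ proves the claim. The use of polynomial dependence on a parameter to prove divergence follows Pérez-Marco [14].

## 4. Accuracy of the information inequality: one-parameter case

Let $m=1$ and let $\Theta$ be an interval. For an estimator with bias $\varepsilon\beta(\theta)$, the Cramér-Rao inequality reads

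$$nR(\theta,T)\ge\mathcal C[\beta]:=\beta^2+V(1+\varepsilon\beta')^2.$$

The best bound for the minimax risk that can be drawn from this inequality alone is therefore

$$\underline r_n:=n^{-1}\inf_\beta\operatorname*{ess\,sup}_{\theta\in\Theta}\mathcal C[\beta],$$

where $\beta$ is locally absolutely continuous (see Hodges and Lehmann [10] and Brown and Low [5]). With dots denoting derivatives in $\theta$, put

$$\mu_{12}:=E_\theta\dot\ell\ddot\ell,\qquad\mu_3:=E_\theta\dot\ell^3,\qquad\Gamma:=v^*V^2\operatorname{Var}_\theta(\ddot\ell-V\mu_{12}\dot\ell)+\tfrac12V^4(\mu_{12}+\mu_3)^2.$$

The first term of $\Gamma$ is $v^*$ times the squared statistical curvature of Efron [6]. Write

$$V=v^*-k_2\theta^2-k_3\theta^3-k_4\theta^4+O(\theta^5).$$

We call the model *locally binomial* if, for $\theta$ near $0$, one observation has a sufficient statistic with mean $\theta$ which is a fixed affine function of a binomial variable with a fixed number of trials.

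**THEOREM 4.1.** *Let the conditions of Theorem 3.1 hold.*

*(I) We have*

$$nr_n^*=v^*-2v^*\sqrt{\frac{k_2}n}+\frac1n\Big\{3v^*k_2-\frac{3v^{*2}k_4}{k_2}+\frac{11v^{*2}k_3^2}{4k_2^2}+\Gamma(0)\Big\}+O(n^{-3/2}).$$

*The same formula without $\Gamma(0)$ holds for $n\underline r_n$.*

*(II) If the model is locally binomial, then $|r_n^*-\underline r_n|\le e^{-c\sqrt n}$. Otherwise $r_n^*-\underline r_n\sim Cn^{-j/2}$ for some $C>0$ and some integer $j\ge4$.*

PROOF. We first expand $\underline r_n$. As a polynomial in $\varepsilon$, $\mathcal C[-VS']$ has coefficients satisfying (2.2) and (2.4). Lemma 2.3 gives $\underline S^{(n)}$ and $\underline\Lambda_n$, with the same $S_0$ as before. We use the same $\gamma$ for both problems and shrink $\delta_0$ if necessary. Then $\underline\beta:=-V(\underline S^{(n)})'$ satisfies $|\mathcal C[\underline\beta]-\underline\Lambda_n|\le e^{-c\sqrt n}$ on $[-\delta_0,\delta_0]$.

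Put $A:=V(1+\varepsilon\underline\beta')$. Let $\underline g$ be the probability density on this interval with $\varepsilon(A\underline g)'=\underline\beta\,\underline g$. Since $\underline\beta/A=-S_0'+O(\varepsilon)$, it satisfies (2.14). By convexity,

$$\{\mathcal C[\underline\beta+h]-\mathcal C[\underline\beta]\}\underline g\ge2(\underline\beta h+\varepsilon Ah')\underline g=2\varepsilon(A\underline gh)'.$$

Hence, for every $\beta$ bounded by a given constant,

$$\int\mathcal C[\beta]\,\underline g\,d\theta\ge\underline\Lambda_n-e^{-c\sqrt n}.\tag{4.1}$$

Only functions with $\beta^2\le v^*$ matter in the definition of $\underline r_n$, so $n\underline r_n\ge\underline\Lambda_n-e^{-c\sqrt n}$.

Conversely, take $\chi$ from (3.2), and let $\beta=(1-\chi)\underline\beta$, extended by zero. Convexity and $\varepsilon|\chi'|\le\kappa\chi$ give

$$\mathcal C[\beta]\le\mathcal C[\underline\beta]+\chi\{V-v^*+C\kappa+o(1)\}\qquad(|\theta|\le\delta),$$

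and $\mathcal C[\beta]=V$ elsewhere. Arguing as after (3.3), we obtain

$$|n\underline r_n-\underline\Lambda_n|\le e^{-c\sqrt n}.\tag{4.2}$$

(I) Let $Y:=\sqrt n(T_n-\theta)$ and $\beta_n:=E_\theta Y$. By (2.6) and (2.9), $\beta_n$ has a uniform asymptotic expansion $\sum\varepsilon^kb_k(\theta)$ with analytic coefficients, and $b_0=-VS_0'$. Each derivative of $\beta_n$ is bounded by a power of $n$, since $T_n$ is bounded. By interpolation between derivatives, the expansion may be differentiated termwise. Hence

$$\Delta_n:=nR(\theta,T_n)-\mathcal C[\beta_n]$$

has a uniform expansion $\sum\varepsilon^kd_k(\theta)$ with analytic coefficients.

The quantity $\Delta_n$ is the squared $L^2$ distance from $Y$ to the affine functions of $\xi_1:=\xi'(0)$. Put $\xi_2:=\xi''(0)-V\mu_{12}\xi_1$. Since $K_\theta'''(0)=3\mu_{12}+\mu_3$, (2.7) shows that, modulo affine functions of $\xi_1$,

$$Y=\varepsilon\big\{V^2(\xi_1+S_0')\xi_2-\tfrac12V^3(\mu_{12}+\mu_3)\xi_1^2\big\}+O(\varepsilon^2)\quad\text{in }L^2.$$

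The moments of $(\xi_1,\xi_2)$ converge to those of independent centered normal variables, with variances $I$ and $\operatorname{Var}_\theta(\ddot\ell-V\mu_{12}\dot\ell)$. Using $V+V^2S_0'^2=v^*$, we get $d_0=d_1=0$ and $d_2=\Gamma$.

Comparing coefficients in $\mathcal C[\beta_n]+\Delta_n=\Lambda_n+O(e^{-c\sqrt n})$ gives

$$b_0^2=v^*-V,\qquad2b_0b_1+2Vb_0'=\lambda_1,\qquad2b_0b_2+b_1^2+2Vb_1'+Vb_0'^2+\Gamma=\lambda_2.$$

The first two equations yield

$$b_0'(0)=-\sqrt{k_2},\qquad b_1(0)=-\frac{v^*k_3}{k_2},\qquad b_1'(0)=k_2-\frac{3v^*k_4}{2k_2}+\frac{7v^*k_3^2}{8k_2^2}.$$

The third, at $\theta=0$, gives $\lambda_2$. The coefficients of $\underline\beta$ satisfy the same equations without $\Gamma$. Now (I) follows from (3.1) and (4.2).

(II) By (3.1), (4.2) and (4.1) with $\beta=\beta_n$,

$$n(r_n^*-\underline r_n)\ge\int\Delta_n\,\underline g\,d\theta-e^{-c\sqrt n}.$$

Suppose that some $d_k$ is not identically zero. Let $w$ be the least value of $i+2k$ such that $d_k^{(i)}(0)\ne0$. Then $\varepsilon^{-w/2}\Delta_n(\sqrt\varepsilon y)$ converges uniformly on $|y|\le1$ to a nonzero polynomial. Since $\Delta_n\ge0$ and $\underline g$ satisfies (2.14), the integral is at least $c\varepsilon^{w/2}$. The difference $r_n^*-\underline r_n$ has a complete expansion, so it is asymptotic to $Cn^{-j/2}$ with $C>0$. By (I), $j\ge4$.

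Suppose instead that all $d_k$ vanish. Then $\Gamma\equiv0$, so that near $0$

$$\ddot\ell+I=V\mu_{12}\dot\ell\quad\text{a.s.},\qquad I'=2\mu_{12}+\mu_3=\mu_{12}.$$

By continuity, the null set may be taken independent of $\theta$. It follows that $t(x):=\theta+V(\theta)\dot\ell(x,\theta)$ has zero derivative in $\theta$. Thus the model is locally an exponential family with statistic $t(X)$, mean $\theta$ and variance function $V$.

The variable $L:=(\sum\dot\ell(X_i,\theta))^2+\sum\ddot\ell(X_i,\theta)$ is orthogonal to $1$, and also to $\xi_1$ because $\mu_{12}+\mu_3=0$. It satisfies $E_\theta L^2=O(n^2)$ and $E_\theta YL=\beta_n''$. Hence $\beta_n''^2\le Cn^2\Delta_n\to0$.

So $b_0$ is linear and $V=v^*-k_2\theta^2$ near $0$. By analyticity, this is the variance function of the whole natural exponential family generated by $t(X)$. By Morris [13], a natural exponential family whose variance function is quadratic with negative leading coefficient is an affine image of a binomial family. The model is therefore locally binomial.

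Finally, for a locally binomial model the $\lambda_k$ are those of the full binomial family, with $1/k_2$ trials per observation. By [9] and Theorem 3.1,

$$\sum\lambda_k\varepsilon^k=v^*(1+\sqrt{k_2}\,\varepsilon)^{-2}.$$

The function $\beta=-\sqrt{k_2}\,\theta/(1+\sqrt{k_2}\,\varepsilon)$ makes $\mathcal C[\beta]$ equal to the same constant. By the uniqueness in Lemma 2.3, $\underline\Lambda_n=\Lambda_n$, and (3.1) and (4.2) complete the proof. □

EXAMPLE 4.1. For Bernoulli trials with success probability $\frac12+\theta$, we have $V=\frac14-\theta^2$ and $\Gamma=0$. Theorem 4.1 gives

$$nr_n^*=\tfrac14-\tfrac12n^{-1/2}+\tfrac34n^{-1}+O(n^{-3/2}),$$

in agreement with the exact value $n/\{4(1+\sqrt n)^2\}$. Here $S_0=-\frac12\log(1-4\theta^2)$. By Theorem 3.3, for small $\delta$, the restriction $|\theta|\le\delta$ lowers the minimax risk by $(1-4\delta^2)^{(1+o(1))\sqrt n/2}$.

EXAMPLE 4.2. Let $\theta$ be the correlation coefficient of a bivariate normal distribution with standard marginals, and let $\Theta=[-\delta,\delta]$ with $0<\delta<1$. Then

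$$V=\frac{(1-\theta^2)^2}{1+\theta^2}=1-3\theta^2+4\theta^4+\cdots.$$

At $\theta=0$ we have $\dot\ell=x_1x_2$ and $\ddot\ell=1-x_1^2-x_2^2$, so $\Gamma(0)=4$. Hence, whatever $\delta$ is,

$$nr_n^*=1-2\sqrt{\frac3n}+\frac{17}n+O(n^{-3/2}),$$

whereas the best bound from the information inequality has $13$ in place of $17$.
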